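# CONVERGENCE OF THE ITERATIVE CONDITIONAL ESTIMATION IN MARKOV FIELDS WITHOUT MIXING, AND APPLICATION TO MIXTURES WITH DEPENDENT CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative conditional estimation (ICE) fits a model to incomplete data by repeatedly averaging a complete-data estimator over the hidden variables. It is mostly used with Markov fields, whereas its convergence theorem concerns independent data and exact expectations. We consider stationary ergodic observations on $\mathbb Z^d$ and a conditionally Gibbs hidden field, with a finite-range potential that is continuous in the parameter and integrably dominated. Phase transitions are allowed. We bound the asymptotic error of ICE by that of a set-valued deterministic iteration. For finitely many classes, the bound is attained within a family of implementations that contains the Gibbs sampler with any number of sweeps tending to infinity. If the deterministic iteration converges to the true value uniformly from a neighbourhood of it, then ICE started there converges almost surely for every diverging, subexponential number of iterations. A second theorem gives a local finite-sample bound in exponential models with little missing information. The applications are global convergence for the class proportion of a hidden Ising field at any known temperature, and a local rate for well-separated Gaussian classes with arbitrary dependence.

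*Index Terms*: iterative conditional estimation, incomplete data, Markov fields, Gibbs sampler, mixture estimation

## 1. INTRODUCTION

ICE was introduced in [15] and has served mainly in unsupervised image segmentation, with hidden and triplet Markov fields [3]. Its convergence was studied by Pieczynski [16, 17]. The theorem of [16] concerns i.i.d. data, exact conditional expectations and an unbiased empirical mean. It states that if the deterministic sequence associated with ICE converges, then ICE converges in probability along some unspecified sequence of iteration numbers.

Later work on the related EM method gives rates under contraction or stability conditions, for independent data [1, 10] and for mixing hidden Markov chains [19]. For hidden fields, the maximum likelihood estimator is consistent irrespective of phase transitions [6], but this says nothing about the output of an iterative method. Stochastic algorithms for such fields were studied in [4, 20]. We know of no general convergence theorem for ICE or EM iterates that allows both phase transitions and a sampler that has not mixed.

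This paper provides one. Theorem 1 removes independence and unbiasedness, covers the simulation step, and gives almost sure convergence. For finitely many classes it determines the worst-case asymptotic error exactly. Under a stability condition, the number of iterations is essentially free. Theorem 2 adds a rate. We assume a compact convex parameter set and a continuity and domination condition that are absent from [16]. Some extra condition is unavoidable: an example shows that the statement of [16] fails without one.

## 2. CONVERGENCE OF ICE

### 2.1. Context

Let $X=(X_i)$ and $Y=(Y_i)$, $i\in\mathbb Z^d$, take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. Let $dx$ be a reference probability on $\mathcal X$, uniform if $\mathcal X$ is finite. We observe $Y$ on $\Lambda=\{1,\dots,N\}^d$ and put
$$n=N^d,\qquad R=\{-r,\dots,r\}^d,\qquad \Lambda^\circ=\{i: i+R\subset\Lambda\}.$$
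If $f$ depends on $(x,y)$ through the sites of $R$, then $f_i$ denotes its translate to $i+R$. The set $\Theta\subset\mathbb R^m$ is compact and convex. The true value is $\theta$, a trial value is $t$, and $E$ is the expectation under $\theta$.

Under $t$, the conditional law of the hidden variables on $\Lambda$ given $Y=y$ is taken to be
$$\pi_t(dx)\propto\exp\Big(\sum_{i\in\Lambda^\circ}U_{t,i}(x,y)+V_{t,n}(x,y)\Big)dx. \tag{1}$$
The boundary term $V_{t,n}$ involves $x_i$ only when $i+2R\not\subset\Lambda$. Finite-range hidden, pairwise and triplet Markov chains and fields have this form. The complete-data estimator is
$$\hat\theta_n=G(\bar T),\qquad \bar T=\frac1n\sum_{i\in\Lambda^\circ}T_i(x,y), \tag{2}$$
where $T$ has values in $\mathbb R^p$ and $G:\mathbb R^p\to\Theta$ is continuous. We assume:

**(H1)** $Y$ is stationary and ergodic.

**(H2)** There is a function $b$ of $y_R$ with $Eb<\infty$, $|T|\le b$ and $|U_t|\le b$. For all $y$ and $t$, $\sup_x|U_s-U_t|\to0$ as $s\to t$. Almost surely (a.s.), $\sup_{t,x}|V_{t,n}|=o(n)$.

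Exact computation with $\pi_t$ is rarely feasible, so we allow approximations. Given $\theta_n^q=t$, an iteration uses a law $\nu$, which may depend on $Y$ and on the past, such that
$$\int(d\nu/d\pi_t)^2\,d\pi_t\le e^{n\delta_n}. \tag{3}$$
It then applies one of two rules:

**(E)** $\theta_n^{q+1}=\int\hat\theta_n\,d\nu$, or $\theta_n^{q+1}=G(\int\bar Td\nu)$;

**(S)** $\theta_n^{q+1}$ is the mean of $\hat\theta_n$ over $l$ draws from $\nu$, with $l\ge1$ fixed.

We call the implementation *admissible* if (3) holds at all iterations with $\delta_n=\delta_n(Y)\to0$ a.s. The choice $\nu=\pi_t$ is admissible.

We now define the deterministic iteration. For $B=\{1,\dots,L\}^d$ and a configuration $\xi$ outside $B$, let $\gamma_t^\xi$ be the law of $x_B$ with density proportional to $\exp\sum_{i\in B+R}U_{t,i}$. For a unit vector $u$, put
$$g_L(t,u,y)=\sup_\xi\int L^{-d}\sum_{i\in B}\langle u,T_i\rangle\,d\gamma_t^\xi ,$$
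which is universally measurable in $y$. Define
$$C(t)=\{s:\langle u,s\rangle\le Eg_L(t,u,Y)\text{ for all }L,u\},\qquad \Phi(t)=\operatorname{conv}G(C(t)). \tag{4}$$
A *deterministic sequence* is any sequence with $\theta^{q+1}\in\Phi(\theta^q)$. For i.i.d. data and $r=0$, $C(t)$ is the single point $\varphi(\theta,t)=E_\theta[E_t[T|Y_0]]$ of [16]. In a field, several conditional phases may coexist, and a set is needed.

Fix a compact set $A\subset\Theta$ of starting points, and let
$$e_q=\sup\{|\theta^q-\theta|:(\theta^j)\text{ is a deterministic sequence with }\theta^0\in A\}.$$

### 2.2. Main result

**Theorem 1.** *Assume (H1) and (H2), and let ICE start in $A$.*

*(a) For every admissible implementation and every $q$,*
$$\limsup_{n\to\infty}|\theta_n^q-\theta|\le e_q\quad\text{a.s.}$$
*If $\mathcal X$ is finite, then for each $q$ some admissible implementation satisfies $|\theta_n^q-\theta|\to e_q$ in probability.*

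*(b) Suppose $e_q\to0$. For each admissible implementation there is $\bar q(n)\to\infty$ such that $\theta_n^{q(n)}\to\theta$ a.s. whenever $q(n)\to\infty$ and $q(n)\le\bar q(n)$.*

*(c) Suppose $e_q\to0$ and $A$ contains a neighbourhood of $\theta$ in $\Theta$. Then every admissible implementation satisfies $\theta_n^{q(n)}\to\theta$ a.s. whenever $q(n)\to\infty$ and $\log q(n)=o(n)$. The last restriction is unnecessary under rule (E), or if $A=\Theta$.*

*(d) Let $\mathcal X$ be finite. Suppose each draw is produced by $k(n)\,n$ single-site updates of the random-scan Gibbs sampler for $\pi_t$, from an arbitrary configuration. This is admissible as soon as $k(n)\to\infty$, however slowly.*

For finite $\mathcal X$, part (a) shows that $e_q\to0$ is necessary and sufficient for the worst-case asymptotic error to vanish.

Steps 1 and 3 below use block arguments from the theory of conditional large deviations [5, 18]. Step 2 is a pseudo-orbit argument, as in [2]. Step 4 is a quantitative form of an idea of Holley [11]; see also [13].

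**Proof.** We use two consequences of the multiparameter ergodic theorem. For each $\varepsilon>0$ there is $\kappa>0$ such that, a.s. for large $n$,
$$\sum_{i\in I}b_i\le\varepsilon n\quad\text{whenever }I\subset\Lambda^\circ,\ |I|\le\kappa n, \tag{5}$$
and, if $\mathcal X$ is finite,
$$\pi_t(x_D)\ge e^{-\varepsilon n}\quad\text{for all }t\text{ and }x_D,\text{ whenever }|D|\le\kappa n. \tag{6}$$
For (5), use $b\le K+b1_{b>K}$ with $K$ large. For (6), note that changing $x$ on $D$ changes the exponent in (1) by at most $2\sum_{\Lambda^\circ\cap(D+R)}b_i+2\sup|V|$, and that some configuration on $D$ has probability at least $|\mathcal X|^{-|D|}$.

*Step 1: one iteration.* We show that for every $\eta>0$ there is $c>0$ with the following property. A.s. for large $n$, every $t\in\Theta$ admits $t'$ with $|t-t'|\le\eta$ and
$$\pi_t\big(\operatorname{dist}(\bar T,C(t'))>\eta\big)\le e^{-cn}. \tag{7}$$
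Uniformity in $t$ is what allows the same data to be used at every iteration.

Fix $t',L,u$ and $\varepsilon>0$. Let $J=\{j:B+j+2R\subset\Lambda\}$. For $j\in J$ put
$$S_j=L^{-d}\sum_{i\in B+j}\langle u,T_i\rangle,\qquad \Delta_j=S_j-\pi_t[S_j\mid x_i,\ i\notin B+j],\qquad \bar b_j=L^{-d}\sum_{i\in B+j}b_i .$$
By (5), $\sum_JS_j=n\langle u,\bar T\rangle+o(n)$ uniformly in $x$. The conditional expectation in $\Delta_j$ is at most the translate by $j$ of $g_L(t,u,y)$.

By (H2), $g_L$ is continuous in $t$ and dominated by $\bar b_0$. Hence some open ball $\mathcal V$ around $t'$, of radius at most $\eta$, satisfies
$$E\sup_{t\in\mathcal V}g_L(t,u,Y)\le Eg_L(t',u,Y)+\varepsilon.$$
The ergodic theorem then gives, for large $n$, all $t\in\mathcal V$ and all $x$,
$$\langle u,\bar T\rangle\le Eg_L(t',u,Y)+2\varepsilon+\frac1n\sum_{j\in J}\Delta_j .$$

We have $|\Delta_j|\le2\bar b_j$. Choose $K$ with $2E[\bar b_01_{\bar b_0>K}]<\varepsilon$. For large $n$, the indices with $\bar b_j>K$ contribute at most $\varepsilon n$ to the sum. Split the other indices into the $M=(L+2r)^d$ residue classes modulo $L+2r$. Within a class, no window $i+R$ meets two of the cubes $B+j$. Given $x$ outside these cubes, the $\Delta_j$ are therefore independent and centred. Hoeffding's inequality yields, for all $t\in\mathcal V$,
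$$\pi_t\big(\langle u,\bar T\rangle>Eg_L(t',u,Y)+4\varepsilon\big)\le M\exp\big(-\varepsilon^2n/(8K^2M^2)\big).$$

For large $n$ we have $|\bar T|\le Eb+1$. By (4), the compact set
$$\{s:|s|\le Eb+1,\ \operatorname{dist}(s,C(t'))\ge\eta\}$$
is covered by finitely many half-spaces $\{\langle u,s\rangle>Eg_L(t',u,Y)+4\varepsilon\}$, with suitable $L,u,\varepsilon$. This proves (7) for $t$ near $t'$. It also shows that $C(t')\ne\emptyset$, since otherwise the whole ball would be covered. Finitely many such neighbourhoods cover $\Theta$, which proves (7).

By (3) and the Cauchy–Schwarz inequality, the event in (7) has $\nu$-probability at most $e^{-cn/4}$ for large $n$. The sets $C(t')$ are convex, and $G$ is uniformly continuous on bounded sets. So for every $\eta>0$ there is $c>0$ such that, a.s. for large $n$, each iteration satisfies
$$\operatorname{dist}\big((\theta_n^q,\theta_n^{q+1}),\operatorname{graph}\Phi\big)\le\eta. \tag{8}$$
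This holds surely under (E). Under (S) it fails with probability at most $le^{-cn}$, given $Y$ and the past.

*Step 2: many iterations.* Call a sequence satisfying (8) an $\eta$-chain. The functions $Eg_L$ are continuous in $t$, so the graph of $C$ is compact. By Carathéodory's theorem, so is the graph of $\Phi$. Consequently, for all $Q$ and $\varepsilon$ there is $\eta$ such that every $\eta$-chain $(t_q)$ started in $A$ satisfies
$$|t_q-\theta|\le e_q+\varepsilon,\qquad q\le Q. \tag{9}$$
Otherwise, a limit of chains with $\eta\to0$ would be a deterministic sequence contradicting the definition of $e_q$. Together with (8) and the Borel–Cantelli lemma, this gives the inequality in (a).

For (b), let $Z_{n,Q}=\max_{q\le Q}(|\theta_n^q-\theta|-e_q)$. Choose increasing $n_Q$ with $P(\sup_{n\ge n_Q}Z_{n,Q}>1/Q)\le2^{-Q}$. Set $\bar q(n)=Q$ for $n_Q\le n<n_{Q+1}$. Then a.s. $Z_{n,\bar q(n)}\le1/\bar q(n)$ for large $n$, which proves (b).

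For (c), take $\varepsilon$ so small that $A$ contains all points of $\Theta$ within $2\varepsilon$ of $\theta$. Choose $Q\ge1$ with $e_q\le\varepsilon$ for $q\ge Q$, and choose $\eta$ in (9) for the horizon $2Q$. An $\eta$-chain started in $A$ is within $2\varepsilon$ of $\theta$ at times $Q,\dots,2Q$. In particular it is in $A$ at time $Q$. By induction it stays within $2\varepsilon$ of $\theta$ at all times $q\ge Q$.

The first $q(n)$ iterations fail to form an $\eta$-chain with conditional probability at most $lq(n)e^{-cn}$, which is summable. Under (E) they never fail. If $A=\Theta$, only the last $Q$ iterations are needed. This proves (c).

*Step 3: the bound is attained.* Let $\mathcal X$ be finite, $s\in C(t)$ and $\varepsilon>0$. We first show that, a.s. for large $n$,
$$\pi_t(|\bar T-s|\le\varepsilon)\ge e^{-\varepsilon n}. \tag{10}$$

Take $L$ large and put $L'=L+4r$. For a rule $\xi(y)$ choosing a boundary condition as a function of $y_{B+2R}$, let
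$$M_\xi(y)=\int L^{-d}\sum_{i\in B}T_i\,d\gamma_t^{\xi(y)}.$$
The set of vectors $EM_\xi$ has support function $Eg_L(t,\cdot,Y)$, so its closed convex hull contains $s$. Choose finitely many rules $\xi_a$ and probability weights $w_a$ with $|\sum_aw_aEM_{\xi_a}-s|\le\varepsilon/4$.

Cut $\Lambda$ into parallel slabs indexed by $(a,o)$, $o\in\{1,\dots,L'\}^d$, of relative volumes $w_a/L'^d$. Pave slab $(a,o)$ with the disjoint cubes $B+j+2R$, $j\equiv o \pmod{L'}$. Fix $x$ on each collar $(B+j+2R)\setminus(B+j)$ according to the translate of $\xi_a$, and fix it arbitrarily on the unpaved sites.

The fixed sites form a fraction $O(1/L)+o(1)$ of $\Lambda$. For $L$ large, (6) shows that the prescribed values have probability at least $e^{-\varepsilon n/2}$. By (5), the terms $T_i$ at these sites contribute at most $\varepsilon/4$ to $\bar T$.

Given the prescribed values, the cubes $B+j$ are independent. Apply the ergodic theorem on each sublattice. The limits for the different offsets $o$ average to the expectation, by (H1). Hence the conditional mean of the contribution of the cubes to $\bar T$ tends to $(L/L')^d\sum_aw_aEM_{\xi_a}$. This is within $\varepsilon/2$ of $s$ for $L$ large. The fluctuation around the mean tends to zero in probability, by the truncation of Step 1. This proves (10).

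By compactness, some deterministic sequence from $A$ has $|\theta^q-\theta|=e_q$. For $j<q$, write $\theta^{j+1}$ as a convex combination $\sum_aw_aG(s_a)$ with $s_a\in C(\theta^j)$. Start at $\theta^0$, and at iteration $j$ integrate $\hat\theta_n$ against
$$\nu_j=\sum_aw_a\,\pi_{\theta^j}\big(\,\cdot\mid|\bar T-s_a|\le\varepsilon\big).$$
Then $|\theta_n^j-\theta^j|\le\omega(\varepsilon)$ for $j\le q$, where $\omega$ is a modulus of continuity of $G$. By (1) and (10),
$$\frac1n\log\frac{d\nu_j}{d\pi_{\theta_n^j}}\le\varepsilon+2E\sup_{|t-\theta^j|\le\omega(\varepsilon)}\sup_x|U_t-U_{\theta^j}|+o(1).$$
The expectation tends to zero with $\varepsilon$, by (H2). Now let $\varepsilon=\varepsilon_n\to0$ slowly enough. Use $\pi_t$ itself after iteration $q$, and on the event of vanishing probability where these bounds fail. The resulting implementation is admissible, and $\theta_n^q\to\theta^q$ in probability. This completes (a).

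*Step 4: the Gibbs sampler.* Fix $\varepsilon>0$ and write $\pi=\pi_t$. Among the cubes $B+j$ with $j\in J\cap(L+2r)\mathbb Z^d$, keep those for which $b_i\le K$ throughout $B+j+R$. Let $D$ be the rest of $\Lambda$. A.s.,
$$\limsup|D|/n\le1-\big(L/(L+2r)\big)^d+L^dP(b>K).$$
Choosing $L$ and then $K$ large, (6) gives $\pi(x_D)\ge e^{-\varepsilon n}$ for all $t$ and $x_D$.

Let $P_i$ be the conditional expectation given all coordinates except $x_i$. In $L^2(\pi)$, put
$$\mathcal E(f)=\sum_{i\in\Lambda}\|f-P_if\|^2,\qquad \operatorname{Ent}(h)=\pi(h\log h)-\pi(h)\log\pi(h).$$
Given $x_D$, the kept cubes are independent, with densities between $e^{-2K(L+2r)^d}$ and $e^{2K(L+2r)^d}$. Logarithmic Sobolev inequalities hold on finite cubes and are preserved by bounded changes of density and by products [8]. So $\pi(\cdot|x_D)$ satisfies one, with a constant $\alpha=\alpha(L,K)\ge1$ independent of $n$, $t$ and $x_D$. Since $\pi[f^2|x_D]\le e^{\varepsilon n}\|f\|^2$,
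$$\operatorname{Ent}(f^2)=\pi[\operatorname{Ent}(f^2|x_D)]+\operatorname{Ent}(\pi[f^2|x_D])\le\alpha\mathcal E(f)+\varepsilon n\|f\|^2. \tag{11}$$

Let $f_j$ be the density with respect to $\pi$ after $j$ updates, and put $z_j=\log\|f_j\|^2$. We have $f_{j+1}=n^{-1}\sum_iP_if_j$, and the $P_i$ are orthogonal projections. By convexity,
$$\|f_{j+1}\|^2\le\|f_j\|^2-\mathcal E(f_j)/n.$$
Since $\pi(f_j)=1$, Jensen's inequality under the law $f_j^2\pi/\|f_j\|^2$ gives $\operatorname{Ent}(f_j^2)\ge z_j\|f_j\|^2$. With (11) we obtain
$$z_{j+1}-\varepsilon n\le\Big(1-\frac1{\alpha n}\Big)(z_j-\varepsilon n).$$
By (H2), $z_0\le C_0n$ for large $n$, whatever the initial configuration. Thus $z_{kn}/n\le\varepsilon+C_0e^{-k/\alpha}$. As $\varepsilon$ is arbitrary, (d) follows. ∎

The sequence $\bar q$ in (b) may depend on $\theta$, whereas in (c) one can take, for example, $q(n)=\lceil\log n\rceil$ for all $\theta$.

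If $\Theta$ is a rectangle, different components may use different rules, as in [16]. The upper bounds remain valid when the convex hull in (4) is replaced by the smallest enclosing rectangle.

For i.i.d. data and exact expectations, it suffices that $t\mapsto E_t[T|Y_0=y]$ be continuous with an integrable envelope. The uniform law of large numbers then gives (8), and Step 2 applies.

**Example (an extra hypothesis is needed in [16]).** The proof in [16] treats successive iterations as Markovian, although they use the same sample. The following i.i.d. model exploits this.

Let $\Theta=\mathbb R$ and $\theta^0=0$. One observation is a triple $(Y',K,\epsilon)$ of independent variables. Here $Y'=\lfloor\theta+\Xi\rfloor$, where $\Xi$ is the sum of a standard Gaussian and an independent uniform variable on $[0,1]$. Further, $P(K=k)\propto k^{-3/2}$ for $k\ge1$, and $\epsilon$ is a fair sign.

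Take $\omega_k\in[1,2]$ such that $1,\omega_1,\omega_2,\dots$ are linearly independent over $\mathbb Q$. If $t$ is an irrational number in their rational span, let $\kappa(t)$ be the largest index occurring in $t$, and put
$$e(t,k)=\omega_k\lfloor k^{3/4}\rfloor1_{k=\kappa(t)}.$$
For all other $t$, put $e(t,k)=\omega_k$. The hidden variable is $X=\epsilon\,e(\theta,K)$, and the estimator is $Y'+X$.

This estimator is unbiased. Its conditional expectation under $t$ is $Y'+\epsilon\,e(t,K)$, which has mean $\theta$ and uniformly bounded variance. So $\varphi(\theta,t)=\theta$ for all $t$, and hypotheses (i)–(iii) of [16] hold.

With probability tending to one, $K^*=\max_{i\le n}K_i$ exceeds $n^{3/2}$ and is attained only once. Indeed, a tie above $n^{3/2}$ has probability $O(n^2\sum_{k>n^{3/2}}k^{-3})=O(1/n)$. On this event $\kappa(\theta_n^1)=K^*$, and by induction
$$\theta_n^q=\bar Y'\pm\omega_{K^*}\lfloor (K^*)^{3/4}\rfloor/n\qquad\text{for all }q\ge2 .$$
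Hence $|\theta_n^{q(n)}|\to\infty$ in probability for every $q(n)\to\infty$.

### 2.3. A finite-sample bound

The next result needs neither a lattice nor stationarity. Let $\bar T$ be any statistic in $\mathbb R^p$ that is bounded in $x$ for each $y$, and suppose that
$$\pi_t\propto\exp\big(n\langle H(t)-H(\theta),\bar T\rangle\big)\,\pi_\theta .$$

**Theorem 2.** *Let $G$ and $H$ be Lipschitz with constants $L_G$ and $L_H$, and let (3) hold with a constant $\delta\ge0$. Suppose that some statistic $\psi(Y)$ satisfies*
$$E\int e^{n\langle\lambda,\bar T-\psi(Y)\rangle}d\pi_\theta\le e^{n\delta+nv|\lambda|^2/2}\qquad\text{for }|\lambda|\le\lambda_0, \tag{12}$$
*where $\lambda_0>0$ and $0<2vL_GL_H<\rho<1$. Then there are $r_0,c,C>0$, depending only on $p,v,\lambda_0,L_G,L_H,\rho$ and $\operatorname{diam}\Theta$, such that for $|\theta^0-\theta|\le r_0$, $a\ge1$ and every $q$,*
$$|\theta_n^q-\theta|\le\rho^q|\theta^0-\theta|+C\Big(|G(\psi(Y))-\theta|+\sqrt{\delta+a/n}\Big) \tag{13}$$
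*with probability at least $1-(1+l)e^{-a}-lqe^{-cn}$. Under rule (E), one may put $l=0$.*

Condition (12) bounds the part of $\bar T$ that cannot be recovered from $Y$. It concerns the true parameter only.

**Proof.** Put $W=\bar T-\psi(Y)$. Choose $\varepsilon\in(0,1)$ so that $v'=v/(1-\varepsilon)^3$ satisfies $2v'L_GL_H\le\rho$, and put $\lambda'=(1-\varepsilon)^2\lambda_0$. Let $\mathcal N$ be a finite set of unit vectors with $\max_{u\in\mathcal N}\langle u,w\rangle\ge(1-\varepsilon)|w|$ for all $w$. Define
$$\Psi(w)=\max_{0\le\lambda\le(1-\varepsilon)\lambda_0}\Big(\lambda w-\frac{v\lambda^2}{2(1-\varepsilon)^2}\Big).$$
By (12) and Chernoff's bound, $E\pi_\theta(n\Psi(|W|)>z)\le|\mathcal N|e^{n\delta-z}$ for $z\ge0$. Integrating gives
$$E\pi_\theta\big(e^{(1-\varepsilon)n\Psi(|W|)}\big)\le|\mathcal N|e^{n\delta}/\varepsilon.$$
Put $\zeta_0^2=\delta+(a+\log(|\mathcal N|/\varepsilon))/n$. By Markov's inequality, outside an event of probability $e^{-a}$,
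$$\pi_\theta(e^{n\lambda|W|})\le e^{n\zeta_0^2+nv'\lambda^2/2}\qquad\text{for all }0\le\lambda\le\lambda'. \tag{14}$$

Assume (14). Let $\zeta_0\le\zeta\le\lambda'/4$ and $|t-\theta|\le r_0:=\lambda'/(4L_H)$. Put $h=H(t)-H(\theta)$ and $s=|h|+\zeta$. Jensen's inequality and (14) with $\lambda=\zeta$ give $\pi_\theta|W|\le C_1\zeta$, where $C_1=1+v'/2$. Hence $\pi_\theta(e^{n\langle h,W\rangle})\ge e^{-nC_1|h|\zeta}$. Using (14) again, with $\lambda=|h|+s\le2s$,
$$\frac1n\log\pi_t(e^{ns|W|})\le\zeta^2+2v's^2+C_1|h|\zeta\le s(2v's+C_1\zeta).$$
By (3), the Cauchy–Schwarz inequality and $\delta\le s\zeta$,
$$\int\exp\Big(\frac{ns}2\big(|W|-2v's-(C_1+1)\zeta\big)\Big)d\nu\le1.$$
Thus, with $C_2=2v'+C_1+3$, the bound $|W|\le2v'|h|+C_2\zeta$ holds in $\nu$-mean, and also outside a set of $\nu$-probability $e^{-n\zeta^2}$. An iteration from $t$ therefore produces $t^+$ with
$$|t^+-\theta|\le\rho|t-\theta|+|G(\psi)-\theta|+L_GC_2\zeta, \tag{15}$$
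except with probability $le^{-n\zeta^2}$.

Fix $\zeta_*\in(0,\lambda'/4]$ with $L_GC_2\zeta_*\le(1-\rho)r_0/2$. If $\zeta_0>\zeta_*$ or $|G(\psi)-\theta|>(1-\rho)r_0/2$, then (13) holds for $C$ large, because $\Theta$ is bounded. Otherwise, apply (15) at iteration $j<q$ with
$$\zeta^2=\min\big(\zeta_0^2+(q-j)/n,\ \zeta_*^2\big).$$
The iterates stay within $r_0$ of $\theta$, and the failure probabilities add up to at most $le^{-a}+lqe^{-n\zeta_*^2}$. Summing the recursion gives (13), since $\sum_k\rho^k\sqrt k<\infty$. ∎

The factor 2 cannot be lowered under these hypotheses. Take no observation, $\Theta=[-1,1]$, $\theta=0$ and $H(t)=t$. Let $\bar T\in\{0,w\}$ with $\pi_0(\bar T=w)=e^{-nw^2/2}$, and let $G(s)$ be $\kappa s$ truncated to $\Theta$. Then (12) holds with $\psi=0$, $v=1$ and $\delta=(\log2)/n$. But $\pi_t(\bar T=w)\to1$ for $t>w/2$. So if $\kappa>1/2$ and $n$ is large, exact ICE started at $\kappa w$ stays above $w/2$ forever, however small $w>0$ is.

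## 3. MIXTURE PROPORTION IN A HIDDEN ISING FIELD

We first check that phase transitions do not make $C$ multivalued at the true parameter.

**Lemma.** *Let $X$ be a stationary finite-range Gibbs field with $\mathcal X$ finite. Given $X$, let the $Y_i$ be independent with positive densities $f_{X_i}$, where the $f_j$ are linearly independent. Let $U_\theta$ be the potential of $X$ plus $\log f_{x_0}(y_0)$, and let $T$ be bounded. Then*
$$Eg_L(\theta,u,Y)\le\langle u,ET\rangle+O(L^{-1/2}).$$

Under (H1) and (H2) it follows that $\Phi(\theta)=\{G(ET)\}$. This is $\{\theta\}$ whenever the complete-data estimator is consistent.

**Proof.** We use the classical device of inverting the noise. By linear independence, there are bounded functions $\chi_j$ with $\int\chi_jf_k=1_{j=k}$. For a function $f$ of $(x_R,y_R)$, put
$$\tilde f(y)=\sum_{x_R}E[f\mid X_R=x_R]\prod_{i\in R}\chi_{x_i}(y_i). \tag{16}$$
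Then $E[f-\tilde f\mid X]=0$.

Let $F=\sum_{i\in B}\langle u,T_i-\tilde T_i\rangle$. Given $X$, its terms are bounded and centred, and they are independent within each residue class modulo $2r+1$. Hölder's inequality and Hoeffding's lemma give $Ee^{\lambda F}\le e^{C\lambda^2L^d}$.

Changing $\xi$ changes both $F$ and the log-density of $\gamma_\theta^\xi$ by $O(L^{d-1})$. So for $0<\lambda\le1$,
$$\exp\Big(\lambda\sup_\xi\int Fd\gamma_\theta^\xi\Big)\le e^{CL^{d-1}}E[e^{\lambda F}\mid Y,X_{B^c}].$$
Take expectations, apply Jensen's inequality and put $\lambda=L^{-1/2}$. This gives $E\sup_\xi\int Fd\gamma_\theta^\xi=O(L^{d-1/2})$. Since $E\tilde T=ET$, the lemma follows. ∎

Now let $\mathcal X=\{-1,1\}$, and let $X$ be a nearest-neighbour Ising field with known inverse temperature $\beta\ge0$. The unknown parameter is $\theta=EX_0$, so the class proportion is $(1+\theta)/2$.

We use the following standard facts [9, Chapter 3]. Let $m^*$ be the spontaneous magnetization.

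- Each $t\in(-1,1)$ is the magnetization of a stationary Gibbs law $Q_t$ with external field $a(t)$.
- The function $a$ is continuous and nondecreasing, and it vanishes on $[-m^*,m^*]$.
- For $|t|\ge m^*$, $Q_t$ is a pure phase and is ergodic. For $|t|<m^*$, we take the mixture of the plus and minus phases.
- $Q_t$ increases stochastically with $t$, and spins have nonnegative covariances under arbitrary fields and boundary conditions (FKG inequality).

The known noise densities $f_+\ne f_-$ are positive, and $\ell=\frac12\log(f_+/f_-)$ is integrable under both. The conditional law of $X$ under $t$ is then an Ising law with fields $a(t)+\ell(y_i)$. Take $T=x_0$, let $\Theta\subset(-1,1)$ be a compact interval, and let $G$ be the projection on $\Theta$. Assume that $X$ has law $Q_\theta$ with $|\theta|\ge m^*$, and use any boundary condition in (1). Then (H1) and (H2) hold.

**Proposition 1.** *For every $d$, $\beta$ and $f_\pm$ as above, there is $\kappa\in(0,1)$ such that $e_q\le2(1-\kappa)^q$ with $A=\Theta$. Hence every admissible ICE converges a.s. to $\theta$, from every starting point and for every $q(n)\to\infty$.*

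**Proof.** Let $K=2d\beta+\max_\Theta|a|$, and put
$$w(z)=\int_0^z\cosh^{-2}(K+|s|)\,ds,\qquad \kappa=\frac12\int w(\ell)(f_+-f_-).$$
We have $|w|<1$, and $w(\ell)$ has the sign of $f_+-f_-$. So $0<\kappa<1$.

Let $M^\xi(t)=L^{-d}\sum_{j\in B}\int x_j\,d\gamma_t^\xi$, viewed as a function of the $\ell_i=\ell(y_i)$. By the FKG inequality it is nondecreasing in $t$, and for $i\in B$,
$$L^d\frac{\partial M^\xi}{\partial\ell_i}=\sum_{j\in B}\operatorname{Cov}(x_i,x_j)\ge\operatorname{Var}(x_i)\ge w'(\ell_i).$$
The last inequality follows by conditioning on the other spins. Therefore $\inf_\xi M^\xi(t)-L^{-d}\sum_Bw(\ell_i)$ is a bounded nondecreasing function of $(\ell_i)$.

The law of $\ell$ under $f_+$ dominates its law under $f_-$. Indeed, $\int(\phi(\ell)-\phi(0))(f_+-f_-)\ge0$ for bounded nondecreasing $\phi$. So for $t\le\theta$, the field $(\ell_i)$ is stochastically larger under $\theta$ than under $t$. The Lemma does not require ergodicity, so it applies at $t$, and
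$$E_\theta\inf_\xi M^\xi(t)\ge E_t\inf_\xi M^\xi(t)+E_\theta w(\ell_0)-E_tw(\ell_0)\ge t+\kappa(\theta-t)-O(L^{-1/2}).$$
Monotonicity in $t$ and the Lemma at $\theta$ give
$$E_\theta\sup_\xi M^\xi(t)\le E_\theta\sup_\xi M^\xi(\theta)\le\theta+O(L^{-1/2}).$$
Thus $\Phi(t)\subset[t+\kappa(\theta-t),\theta]$. The case $t\ge\theta$ is symmetric. This bounds $e_q$, and Theorem 1(c) applies. ∎

The case $\beta=0$ is the proportion problem of [16]. The proposition also covers the critical temperature and the two coexisting pure phases, with a single draw and $k(n)$ sweeps per iteration.

## 4. COMPONENT MEANS AND INTERACTION PARAMETERS

Let $\mathcal X$ be finite, and let the classes on $\Lambda$ have the law
$$p_\alpha(x)\propto p_0(x)\exp\sum_{i\in\Lambda^\circ}\langle\alpha,F_i(x)\rangle.$$
Here $F$ is a function of $x_R$, and $p_0$ is an arbitrary known law. Given $X$, the $Y_i$ are independent Gaussian variables with means $\mu_{X_i}$ and known variance $\sigma^2$. The parameter is $\theta=(\alpha,\mu)$, and the true means are distinct.

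Let $\bar T$ collect the frequencies of the patterns $x_{i+R}$ over $\Lambda^\circ$, and the averages of $1_{x_i=j}$ and $1_{x_i=j}y_i$ over $\Lambda$, all normalized by $n$. Let $G$ be any Lipschitz map into $\Theta$ that does not depend on $\sigma$. An example is given by the class means, with denominators bounded below, together with a Lipschitz function of the pattern frequencies estimating $\alpha$.

**Proposition 2.** *There is $\sigma_0>0$, depending only on $d,r,\mathcal X,F,\Theta,\mu$ and $L_G$, with the following property. For each $\sigma\le\sigma_0$ there are a constant $C$ and a neighbourhood of $\theta$, both independent of $n$ and $p_0$, such that ICE with $\nu=\pi_t$ started in this neighbourhood satisfies*
$$|\theta_n^{q(n)}-\theta|\le C|\hat\theta_n(X,Y)-\theta|+O_P(n^{-1/2})$$
*whenever $q(n)\ge C\log n$ and $\log q(n)=o(n)$.*

In particular, ICE is then $\sqrt n$-consistent whenever the complete-data estimator is.

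**Proof.** Let $\sigma\le1$. The family $\pi_t$ has the form required in Theorem 2, with
$$H(t)=\big(\langle\alpha,F(x_R)\rangle,\ -\mu_j^2/2\sigma^2,\ \mu_j/\sigma^2\big)_{x_R,\,j}$$
evaluated at the components of $t$. So $L_H\le C\sigma^{-2}$.

Let $\hat x(y)$ be the class whose true mean is nearest to $y$, and let $\Delta$ be the smallest distance between true means. A site is misclassified with conditional probability at most $\epsilon=2e^{-\Delta^2/8\sigma^2}$. If $\epsilon\le1/4$, the matrix $K_{jk}=P(\hat x(Y_0)=k|X_0=j)$ has an inverse with entries bounded by 2. We may therefore take $\chi_j(y)=(K^{-1})_{\hat x(y),j}$ in (16).

Let $f$ be the summand of one component of $\bar T$. Applying $\hat x$ at each site, put
$$f'(x,y)=f(x,y)-f(\hat x(y),y),\qquad w=f'-\widetilde{f'}.$$
For single-site components, (16) is used with the window $\{0\}$. Then $f-w$ depends on $y$ only, and we let $\psi(Y)$ collect the averages of these functions.

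We have $|f'|\le1+|y_0|$, and $f'$ vanishes unless a site of its window is misclassified. The Cauchy–Schwarz inequality gives $E[f'^2|X]\le C\sqrt\epsilon$, and hence $|\widetilde{f'}|\le C\epsilon^{1/4}$. Therefore $E[w|X]=0$ and $E[w^2|X]\le C\sqrt\epsilon$.

Given $X$, the variable $w$ has one of finitely many laws, each with all exponential moments. Thus $E[e^{\lambda w}|X]\le e^{C\sqrt\epsilon\lambda^2}$ for $|\lambda|$ below a threshold that is independent of $p_0$ and $n$. Hölder's inequality over the components and over the residue classes modulo $2r+1$ gives (12), with $\delta=0$ and $v=C\sqrt\epsilon$.

Finally,
$$2vL_GL_H\le C\sigma^{-2}e^{-\Delta^2/16\sigma^2}<1/2$$
for small $\sigma$. Theorem 2 applies with $\rho=1/2$. Also, (12) gives $\bar T(X,Y)-\psi(Y)=O_P(n^{-1/2})$. So in (13) we may replace $G(\psi(Y))$ by $\hat\theta_n(X,Y)$, at a cost of $O_P(n^{-1/2})$. ∎

Lee, Mukherjee and Mukherjee [12] obtain $\sqrt n$-consistency for a two-component Gaussian mixture with dependent labels, using the likelihood of independent labels. Proposition 2 is local and needs separated classes. In return, it concerns the iterates computed under the dependent model, and it includes the interaction parameters.

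## 5. ICE AND EM

In an exponential family, ICE and EM can coincide [7]. If $G$ is the maximization step, the rule $G(\int\bar Td\pi_t)$ is EM, and rule (S) with $l=1$ is stochastic EM, whose asymptotics for independent data are given in [14]. Theorem 1 therefore applies to these methods and to their Gibbs-sampler versions, provided the maximization step is a fixed continuous map. Its proof does not use any increase of the likelihood, which ICE lacks in general.

The results of [1, 10, 19] combine a rate of convergence for the population iteration with a uniform bound on the difference between the sample and population maps. Theorem 1 requires no rate and no mixing, and it allows the population map to be multivalued. It yields consistency rather than a rate. Theorem 2 gives a rate under arbitrary dependence. For independent data, however, its condition can be more restrictive than the contraction condition of [1].

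## 6. CONCLUSION

Under (H1) and (H2), the convergence of ICE in Markov fields reduces to that of a deterministic set-valued iteration, whatever the strength of the interactions. For finitely many classes the reduction is exact over admissible implementations, and any diverging number of Gibbs sweeps suffices. As in [16], convergence of the deterministic iteration has to be checked model by model. We proved it globally for the proportion in a hidden Ising field, and we obtained a local rate for well-separated Gaussian mixtures with dependent classes. Asymptotic normality in the presence of phase transitions is not addressed here.
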